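# A Short Proof of the Cardaliaguet–Euvrard Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Cardaliaguet and Euvrard gave an explicit neural network, built from a bell-shaped function, which converges uniformly on compacta to any bounded continuous function. We prove their theorem, in full generality and without any lemma, by one application of dominated convergence. Noise resistance and the approximation of a function together with its derivative follow in a few lines. For the latter, we show that the published formula needs a different constant term.*

**Keywords**—Feedforward neural networks, Bell-shaped functions, Squashing functions, Dominated convergence, Noise, Simultaneous approximation.

## 1. INTRODUCTION

Networks with one hidden layer are dense in the continuous functions on a compact set (Cybenko, 1989; Funahashi, 1989), and they can approximate derivatives as well (Hornik, Stinchcombe, & White, 1990). Cardaliaguet and Euvrard (1992) showed that the weights can be read directly from the values of the function. Their main result, their Theorem 2, states that

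$$f_n(x)=\sum_{k=-n^2}^{n^2}\frac{f(k/n)}{I\,n^{\alpha}}\;b\!\left(n^{1-\alpha}\Big(x-\frac kn\Big)\right)\tag{1}$$

converges to $f$ uniformly on compacta. Here $f$ is bounded and continuous, $b$ is any bell-shaped function, $I=\int b$, and $0<\alpha<1$. In statistics, such a sum is the kernel estimator of Priestley and Chao (1972).

Later work has mostly sought rates of convergence, under further assumptions or for other operators. Anastassiou (1997) takes $b$ with compact support, and Anastassiou (2013) also normalizes the weights. Chen and Cao (2013) treat the Gaussian. Costarelli and Spigler (2013) use kernels whose translates sum to one, and Boccali and Vinti (2026) use bell-shaped kernels in max-product operators.

The standard proof for a sum $\sum_k f(k/n)w_k(x)$ starts from the decomposition

$$f_n(x)-f(x)=\sum_k\big[f(k/n)-f(x)\big]w_k(x)+f(x)\Big[\sum_k w_k(x)-1\Big].$$

For a general bell-shaped function it needs four estimates, each uniform in $x$:

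1. a comparison of the full sum of the weights with the integral of $b$;
2. a bound on the weight lost by stopping at $|k|=n^2$;
3. a bound on the weight of the nodes far from $x$;
4. a bound for the nodes near $x$, from uniform continuity.

In this paper we dispense with the decomposition and with all four estimates. The sum (1) is *exactly* the integral of a step function, and in a suitable variable these step functions converge almost everywhere under a fixed integrable bound. That the sum of the weights tends to one is then a consequence of the theorem rather than a step in its proof.

The ingredients are classical. Our model is the textbook proof that $\int f(x-\varepsilon t)b(t)\,dt\to If(x)$. Testing uniform convergence along sequences $x_n\to x$ is the device of continuous convergence (see Carathéodory, 1929). Dominating the steps of a Riemann sum by a shifted monotone function comes from the theory of direct Riemann integrability (Feller, 1971, Section XI.1; Caravenna, 2012, Remarks 1.5 and 1.6), which is the closest earlier method. Our contribution is to apply these ideas to the whole sum at once, including the samples and the truncation. We have not seen the theorem proved in this way.

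The proofs of the theorems are collected in the appendix.

## 2. APPROXIMATION BY BELL-SHAPED FUNCTIONS

### 2.1. Definition

We use the class introduced by Cardaliaguet and Euvrard.

**DEFINITION.** *An integrable function $b:\mathbf R\to[0,\infty)$ with $I=\int b\neq0$ is bell-shaped, with center $a$, if it is nondecreasing to the left of $a$, nonincreasing to the right of $a$, and attains its maximum $M$ at $a$.*

We do not assume that $b$ is continuous, even, or centered at zero, and we impose no rate of decay.

### 2.2. The Main Theorem

**THEOREM 1** (Cardaliaguet and Euvrard). *Let $f:\mathbf R\to\mathbf R$ be bounded and continuous, let $b$ be bell-shaped, and let $0<\alpha<1$. Then the functions $f_n$ defined by (1) converge to $f$ uniformly on compacta.*

The idea is to integrate over the argument of $b$. The arguments that occur in (1) form a grid of step $n^{-\alpha}$, which is also the factor in front of each term. So if $t_n$ denotes $t$ rounded up to this grid, then

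$$I f_n(x)=\int f\big(x-n^{\alpha-1}t_n\big)\,b(t_n)\,dt,$$

over an interval which exhausts $\mathbf R$. The condition $\alpha>0$ gives $t_n\to t$, and the condition $\alpha<1$ gives $x-n^{\alpha-1}t_n\to x$.

*Notes.* The same proof covers two modifications of the formula.

(a) *Other bounds.* If $k$ runs from $-p_n$ to $q_n$, the convergence is uniform on the compact subsets of $(-\liminf p_n/n,\ \liminf q_n/n)$.

(b) *Irregular nodes.* Each node $k/n$ may be replaced by any point within $1/n$ of it.

## 3. NOISY SAMPLES

Let $\tilde f_n$ be given by (1) with $f(k/n)+e_{k,n}$ in place of $f(k/n)$. The next statement contains Theorems 3 and 4 of Cardaliaguet and Euvrard. Their multiplicative noise is included because $f$ is bounded.

**THEOREM 2.** *Under the assumptions of Theorem 1, suppose that for each $n$ the variables $e_{k,n}$ are independent, with mean zero and variance at most a constant $\sigma^2$. Then $E[(\tilde f_n(x)-f(x))^2]\to0$ uniformly on compacta. If the $e_{k,n}$ are also Gaussian, then almost surely $\tilde f_n\to f$ uniformly on compacta.*

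## 4. CASE OF SEVERAL VARIABLES

The rounding can be done in each coordinate, so the proof carries over to any dimension.

**THEOREM 3.** *Let $b:\mathbf R^p\to[0,\infty)$ be, in each variable separately, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Suppose that $b$ is integrable on $\mathbf R^p$, with integral $I\ne0$, and on every coordinate subspace. If $f:\mathbf R^p\to\mathbf R$ is bounded and continuous and $0<\alpha<1$, then*

$$\sum_{k\in\{-n^2,\dots,n^2\}^p}\frac{f(k/n)}{I\,n^{p\alpha}}\;b\!\left(n^{1-\alpha}\Big(x-\frac kn\Big)\right)\longrightarrow f(x)\tag{2}$$

*uniformly on compacta.*

*Note.* The condition on coordinate subspaces holds for products of bell-shaped functions centered at zero. For $p=2$, it holds whenever $b$ is bell-shaped in each variable. For $p=3$, this is no longer enough, even for the conclusion. Take

$$b(u,v,w)=\rho^{-3/2}e^{-\rho|w|},\qquad \rho=1+|u|+|v|,$$

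which is integrable and bell-shaped in each variable. For $f=1$, $\alpha=1/2$ and $x=0$, there are more than $n^4$ terms of (2) with $k_3=0$. Each is at least $I^{-1}n^{-3/2}(3n^{3/2})^{-3/2}$, so the sum exceeds a positive constant times $n^{1/4}$.

## 5. APPROXIMATION OF A FUNCTION WITH ITS DERIVATIVE

### 5.1. The Formula

**THEOREM 4.** *Let $f$ be $C^1$ with bounded derivative, let $S$ have a bell-shaped derivative with integral $I$, and let $0<\alpha<1$. Put*

$$F_n(x)=f(0)+\sum_{k=-n^2}^{n^2}\frac{f'(k/n)}{I\,n}\left[S\!\left(n^{1-\alpha}\Big(x-\frac kn\Big)\right)-S\!\left(-\frac{k}{n^{\alpha}}\right)\right].$$

*Then $F_n\to f$ and $F_n'\to f'$ uniformly on compacta.*

### 5.2. The Constant Term

Theorem 6 of Cardaliaguet and Euvrard assumes $S(0)=0$ and omits the second term in the bracket. Their network is therefore $F_n+c_n$, where

$$c_n=\frac1{I\,n}\sum_{k=-n^2}^{n^2}f'(k/n)\,S(-k/n^\alpha).$$

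Theorem 4 proves their assertion about the derivative as it stands. It also shows that their assertion about the function holds exactly when $c_n\to0$.

This can fail. Take $S=\tanh$ and $f=\log\cosh$, so that $I=2$ and $f'=\tanh$. Then

$$c_n=-\frac1{2n}\sum_{k=-n^2}^{n^2}\tanh\frac kn\,\tanh\frac k{n^\alpha}\le-(n-1)\tanh^2 1,$$

because every product is nonnegative and those with $|k|\ge n$ are at least $\tanh^21$. A correction is thus necessary. The one in Theorem 4 changes only the output bias of the network.

## 6. CONCLUSION

The convergence of the Cardaliaguet–Euvrard network reduces to one identity and one passage to the limit. The shape of $b$ is used only to make it continuous almost everywhere and to supply an integrable bound. The argument is qualitative, like the theorem itself, and does not replace the error estimates known for particular bell-shaped functions.

The pages of the 1992 paper containing its Theorems 2 and 5 and their proofs were not available to us. We took the statement of its Theorem 2 from the notes and extensions which follow it there, and from the account in Anastassiou (2013). Accordingly, our claim of simplicity rests on the comparison with the standard method in Section 1, and we state the hypotheses of our Theorem 3 independently of their multivariate theorem.

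## APPENDIX

**Proof of Theorem 1.** It suffices to show that $f_n(x_n)\to f(x)$ whenever $x_n\to x$. Indeed, a failure of uniform convergence on a compact set would give, along a subsequence, points $x_n\to x$ with $|f_n(x_n)-f(x_n)|$ bounded away from zero, while $f(x_n)\to f(x)$.

For $t\in\mathbf R$, define

$$y_n=\frac{\lfloor nx_n-n^\alpha t\rfloor}{n},\qquad t_n=n^{1-\alpha}(x_n-y_n),\qquad\text{so that}\quad t\le t_n<t+n^{-\alpha}.$$

As a function of $t$, $y_n$ takes each value $k/n$ on an interval of length $n^{-\alpha}$. Hence

$$I\,f_n(x_n)=\int_{\mathbf R}\mathbf 1_{\{|y_n|\le n\}}\;f(y_n)\,b(t_n)\,dt.\tag{3}$$

For fixed $t$, we have $t_n\to t$ and $y_n=x_n-n^{\alpha-1}t_n\to x$. So the integrand tends to $f(x)b(t)$, except possibly at the countably many discontinuities of the piecewise monotone function $b$.

Since $t\le t_n\le t+1$, we have $b(t_n)\le b(t)$ for $t>a$, and $b(t_n)\le b(t+1)$ for $t<a-1$. The integrand is therefore dominated by the integrable function

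$$\|f\|_\infty\big[\,b(t)+b(t+1)+M\,\mathbf 1_{[a-1,a]}(t)\big].$$

By dominated convergence, (3) tends to $If(x)$. ∎

**Proof of the notes to Theorem 1.** (a) The indicator in (3) becomes that of $-p_n/n\le y_n\le q_n/n$. For $x$ in the stated interval and fixed $t$, it still equals 1 for large $n$, since $y_n\to x$.

(b) Use the displaced node in place of $y_n$, both in $f(y_n)$ and in the definition of $t_n$. This node still tends to $x$, and now $|t_n-t|\le2n^{-\alpha}$. Thus $t_n\to t$ and $b(t_n)\le b(t-2)+b(t+2)+M\mathbf 1_{[a-2,a+2]}(t)$. ∎

**Proof of Theorem 2.** Write (1) as $\sum_k f(k/n)w_k(x)$. Then $0\le w_k\le m_n=M/(In^\alpha)$. Theorem 1, applied to the constant 1, shows that $W_n=\sum_kw_k$ tends to 1 uniformly on compacta. The first assertion follows from

$$E\big[(\tilde f_n-f)^2\big]\le(f_n-f)^2+\sigma^2\sum_kw_k^2\le(f_n-f)^2+\sigma^2m_nW_n.$$

In the Gaussian case, let $J$ be a set of consecutive integers in $[-n^2,n^2]$. By the Gaussian tail bound, the inequality

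$$\Big|\sum_{k\in J}e_{k,n}\Big|\le\sigma\sqrt{12\,|J|\log n}\tag{4}$$

fails with probability at most $2n^{-6}$. There are at most $9n^4$ such sets. By the Borel–Cantelli lemma, almost surely (4) holds for all large $n$ and all $J$.

Because $b$ is bell-shaped, each set $J_s=\{k:|k|\le n^2,\ w_k(x)>s\}$ consists of consecutive integers. Moreover $\int_0^{m_n}|J_s|\,ds=W_n(x)$. For these $n$ and every $x$, (4) and the Cauchy–Schwarz inequality give

$$|\tilde f_n(x)-f_n(x)|=\Big|\int_0^{m_n}\sum_{k\in J_s}e_{k,n}\,ds\Big|\le\sigma\sqrt{12\,m_nW_n(x)\log n}.$$

The right side tends to zero uniformly on compacta, and Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Define $y_n$ and $t_n$ coordinate by coordinate. Then $y_n$ takes each value $k/n$ on a cube of volume $n^{-p\alpha}$, so (3) holds on $\mathbf R^p$ with the maximum norm. It remains to check the two properties of $b$ that were used.

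*Domination.* Let $\pi(u)$ be the point of $[u,u+1]$ nearest to 0. For $t=(t^1,\dots,t^p)$, monotonicity gives $b(t_n)\le b(\pi(t^1),\dots,\pi(t^p))$. The image of Lebesgue measure under $\pi$ is Lebesgue measure plus a unit mass at 0. The integral of this bound is therefore the sum of the integrals of $b$ over the $2^p$ coordinate subspaces, the origin contributing $b(0)$. This sum is finite.

*Continuity almost everywhere.* Suppose that $t$ has no zero coordinate, and let $0<\lambda<1<\mu$. Then $b(\mu t)\le b(s)\le b(\lambda t)$ for all $s$ near $t$. Hence $b$ is continuous at $t$ whenever the monotone function $r\mapsto b(rt)$, $r>0$, is continuous at 1. Off the coordinate hyperplanes, the Borel set of discontinuities of $b$ thus meets every ray from the origin in a countable set. Integration in polar coordinates shows that it has measure zero. ∎

**Proof of Theorem 4.** The derivative $F_n'$ is the sum (1) for the function $f'$, with $b=S'$. By Theorem 1, $F_n'\to f'$ uniformly on compacta. Since $F_n(0)=f(0)$, the mean value theorem gives, for every $R>0$,

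$$\sup_{[-R,R]}|F_n-f|\le R\sup_{[-R,R]}|F_n'-f'|\longrightarrow0.\qquad∎$$
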